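# On the Locality of the Adversarial Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes classifier labels a point by looking at the data distribution at that point. The adversarial Bayes classifier cannot be built in this way. We ask how far one must look instead, for attacks of radius $\epsilon$ in $\mathbb R^d$ and rules that see the distribution within distance $r$ of the point being labeled.

For translation-equivariant rules with local randomness, we show that the optimal worst-case excess adversarial risk is $\Theta(\min\{1,\epsilon d/r\})$ in every $\ell_q$ norm. For unrestricted local rules and $\ell_\infty$ attacks, the optimal approximation ratio is $\exp\Theta(\lambda+\lambda^2)$, where $\lambda=\epsilon\sqrt d/r$. Finally, for every norm, local rules fail completely when $r\ll\epsilon d^{1/12}$: they do essentially no better than a constant classifier on distributions for which a halfspace has vanishing adversarial risk. The lower bounds hold with unlimited data and computation.

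## 1 Introduction

Much of nonparametric classification rests on one fact: the best label at $x$ depends only on the conditional probability $\eta(x)$. Nearest neighbors, kernel rules and histograms are consistent because they estimate $\eta(x)$ from the examples near $x$ (Stone, 1977).

Awasthi, Frank and Mohri (2021) pointed out that this fact has no direct counterpart when an adversary may move test points by a distance $\epsilon$. The loss at one point involves the labels of a whole ball, so the risk cannot be minimized pointwise. They proved that a minimizer exists by a compactness argument, and suggested that understanding its structure could lead to algorithms, as $\eta$ did in the standard setting.

The failure of pointwise optimality leaves open the possibility that matters most for this program. Two examples interact only if they are within distance $2\epsilon$. One might therefore hope that a nearly optimal label at $x$ can be computed from the distribution within, say, $100\epsilon$ of $x$. Such a computation would be an adversarial analogue of $\eta(x)$, and robust classification would remain a local estimation problem.

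How large does the window have to be? We show that a finite window, independent of the distribution, always suffices, but that for every norm its radius must grow polynomially with the dimension. The table gives the radius needed to guarantee excess adversarial risk $\delta$, for $\delta$ below an absolute constant.

| Rules | Attack norm | Radius |
|---|---|---|
| Equivariant, local randomness | $\ell_q$, $1\le q\le\infty$ | $\Theta(\epsilon d/\delta)$ |
| All local rules | $\ell_\infty$ | $\Theta(\epsilon\sqrt d/\delta)$ |
| All local rules | $\ell_2$ | $\Omega(\epsilon d^{1/12})$ and $O(\epsilon\sqrt d/\delta)$ |
| All local rules | any norm | $\Omega(\epsilon d^{1/12})$ and $O(\epsilon d/\delta)$ |

Two obstacles are responsible. The first is coordination: when the classes are nearly tied, nearby points must break the tie in the same way. The second is a lack of information, and it is more severe. Well below the lower bounds in the last three rows, no local rule can guarantee to beat random guessing, even when a halfspace is almost perfectly robust.

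Section 2 reviews earlier work and Section 3 defines local rules. Section 4 states the three main theorems and derives them from four lemmas. Section 5 treats measurability, and Section 6 considers perturbations described by a graph. The lemmas are proved in Appendices A–D.

## 2 Related Work

Existence of adversarial Bayes classifiers was studied by Awasthi et al. (2021), Pydi and Jog (2021), Bungert et al. (2023) and Frank and Niles-Weed (2023). Bhagoji et al. (2019) connected the optimal risk to optimal transport. More recently, Morris et al. (2026) bounded the distance between adversarial and standard Bayes classifiers under regularity assumptions, and Zhang et al. (2026) obtained rates under smoothness and margin conditions. To our knowledge, the radius needed for distribution-free guarantees has not been studied.

The closest work in learning theory is that of Bhattacharjee and Chaudhuri (2020). They show that nearest neighbors and suitable kernel rules are robustly consistent on well-separated data. For general data they first apply the adversarial pruning of Yang et al. (2020), which solves a vertex cover problem on the entire sample. Our lower bounds show that no procedure working at a scale $O(\epsilon)$ can replace this global step.

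Locality of vertex cover is a classical subject in distributed computing. Kuhn, Moscibroda and Wattenhofer (2016) prove an $\Omega(\sqrt{\log n/\log\log n})$ round lower bound for constant approximation, using graphs of high girth. See Davies-Peck (2026) for recent upper bounds. Göös and Suomela (2012) rule out approximation schemes with $o(\log n)$ rounds on bipartite graphs. These results do not transfer directly to our setting. Here the conflicts must come from a norm, and a rule sees everything that is nearby in space, however distant it is in the conflict graph.

We borrow several ideas. Interpolating between two inputs to force a balanced output is due to Göös and Suomela. Our upper bounds solve the problem on clusters and combine the solutions, as Kuhn et al. and Göös and Suomela do with the decompositions of Linial and Saks (1993). The clusters come from the random ball partition of Charikar et al. (1998) and from the squared-cosine density of Kindler et al. (2008). Lemma 4 adapts the use of polynomial codes and Hankel determinants in recent hardness proofs for lattice problems; see Hair and Sahai (2026) and the references there. The main new ingredients are the boundary inequality of Lemma 2, and the parity construction of Lemma 3 together with its transfer to arbitrary norms.

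## 3 Problem Setup

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and $\epsilon>0$. Write $B_r(x)$ for the closed ball and $A^\epsilon=\bigcup_{a\in A}B_\epsilon(a)$. A norm is *unconditional* if it is invariant under sign changes of the coordinates. All $\ell_q$ norms are unconditional. The letters $c,C$ denote positive absolute constants.

A distribution is a pair $\mathcal D=(\mathbb P_0,\mathbb P_1)$ of Borel measures of total mass one, describing the classes $-1$ and $+1$. A classifier is the Borel set $A$ of points labeled $+1$. Its adversarial risk and the adversarial Bayes risk are
$$
R^\epsilon_{\mathcal D}(A)=\mathbb P_0(A^\epsilon)+\mathbb P_1\big((A^C)^\epsilon\big),\qquad R^\epsilon_*(\mathcal D)=\inf_A R^\epsilon_{\mathcal D}(A).
$$
We use the same notation for pairs of finite measures. Following Awasthi et al., a set is *pseudo-certifiably robust* if it is a union of closed $\epsilon$-balls.

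A *rule* assigns to every $\mathcal D$ a possibly random classifier $A_{\mathcal D}$.

**Definition 1.** A rule is *$r$-local* if $\Pr[x\in A_{\mathcal D}]=\Pr[x\in A_{\mathcal D'}]$ whenever $\mathcal D$ and $\mathcal D'$ have the same restriction to $B_r(x)$.

Such a rule may use the coordinates of $x$ and randomness shared across the whole space. A learner that draws $n$ independent examples and labels $x$ using those in $B_r(x)$ is $r$-local, for every $n$. A procedure with $k$ stages, each reading the data and the previous stage within distance $b$, is $kb$-local.

Many local methods have no preferred origin and no shared randomness. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$, viewed as random marks scattered in space. Let $\mathcal D_x$ and $\Pi_x$ be the restrictions of $\mathcal D$ and $\Pi$ to $B_r(x)$, translated by $-x$.

**Definition 2.** An $r$-local rule is *homogeneous* if the label of $x$ is $\Phi(\mathcal D_x,\Pi_x)$ for a fixed Borel map $\Phi$. It is *deterministic* if $\Phi$ ignores $\Pi_x$.

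On distributions with densities, this covers translation-equivariant local learners with a Poisson sample size, because the points of $\Pi$ under a multiple of the density can serve as the sample.

**Definition 3.** A distribution $\mathcal D$ is *$(r,\gamma)$-hard* if both classes have mass $1/2$ and smooth, compactly supported densities, and every $r$-local rule satisfies
$$
\sup_{\mathcal D'\text{ a translate of }\mathcal D}\ \mathbb E\,R^\epsilon_{\mathcal D'}(A_{\mathcal D'})\ \ge\ \tfrac12-\gamma .
$$

For a translation-equivariant rule the supremum is unnecessary. The rule then fails on $\mathcal D$ itself, even if it was designed with full knowledge of $\mathcal D$.

## 4 Main Results

Our first theorem determines the performance of homogeneous rules.

**Theorem 1.** *Let $r>0$.*

*(a) For every norm, some homogeneous $r$-local rule satisfies, for all $\mathcal D$,*
$$\mathbb E R^\epsilon_{\mathcal D}(A_{\mathcal D})\le R^\epsilon_*(\mathcal D)+5\epsilon d/r.$$

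*(b) Consider any homogeneous $r$-local rule. Assume that the norm is unconditional, or that the norm is arbitrary and the rule is deterministic. Then some $\mathcal D$ with bounded densities satisfies*
$$\mathbb E R^\epsilon_{\mathcal D}(A_{\mathcal D})\ge R^\epsilon_*(\mathcal D)+c\min\{1,\epsilon d/r\}.$$

For $\ell_\infty$ and $\ell_2$ attacks, a fixed grid and one shared random number reduce the radius from $\epsilon d$ to $\epsilon\sqrt d$. For $\ell_\infty$ we determine the whole trade-off.

**Theorem 2.** *Let $\lambda=\epsilon\sqrt d/r$.*

*(a) For the $\ell_q$ norm with $2\le q\le\infty$ and $r\ge10\epsilon d^{1/q}$, some $r$-local rule outputs pseudo-certifiably robust sets and satisfies, for all $\mathcal D$,*
$$\mathbb E R^\epsilon_{\mathcal D}(A_{\mathcal D})\le e^{C(\lambda+\lambda^2)}R^\epsilon_*(\mathcal D).$$

*(b) For the $\ell_\infty$ norm and $r\ge10\epsilon$, there is an $(r,0)$-hard distribution on which a halfspace has adversarial risk at most $\frac12e^{-c(\lambda+\lambda^2)}$.*

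If $r$ is a constant multiple of $\epsilon$, part (b) compares a risk of $1/2$ with a risk exponentially small in $d$. The construction uses the product structure of the cube, but no choice of norm avoids the phenomenon.

**Theorem 3.** *Let the norm be arbitrary, and suppose that $r\ge\epsilon$, $s\ge1$ and $d\ge Cs^2(r/\epsilon)^{12}$. For every $\gamma>0$ there is an $(r,\gamma)$-hard distribution on which a halfspace has adversarial risk at most $e^{-s}$.*

### 4.1 Proof strategy

The upper bounds combine solutions of localized problems. Call a pair of sets $(S_0,S_1)$ *separated* if $\|x-y\|>2\epsilon$ for all $x\in S_0$ and $y\in S_1$. We use the following form of the known existence theorem.

**Lemma 1.** *For finite Borel measures $\mathcal D=(\mathbb P_0,\mathbb P_1)$, there is a separated pair of $\sigma$-compact sets with $\mathbb P_0(S_0^C)+\mathbb P_1(S_1^C)=R^\epsilon_*(\mathcal D)$. Moreover, $R^\epsilon_*(\mathcal D)$ is the infimum of the risk over finite unions of balls with rational centers and radii.*

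For Theorem 1(b), we give the rule a random distribution on which it uses both labels equally often. Its output has a finite range of dependence, and this forces a large decision boundary.

**Lemma 2.** *Let the norm be unconditional. Let $f:\mathbb R^d\to\{\pm1\}$ be a stationary random field with mean zero, such that $f(0)$ and $f(v)$ are independent whenever $\|v\|>L$. Then*
$$\Pr[f\text{ is not constant on }B_\epsilon(0)]\ge c\min\{1,\epsilon d/L\}.$$

The hard distributions are built from a $t$-dimensional integer grid. It must be represented in $\mathbb R^d$ so that a unit step in all coordinates at once is short, while crossing half the grid in any one coordinate is long.

**Definition 4.** Let $t\ge1$ and let $K\ge2$ be even. A *$(t,K)$-screen* consists of vectors $g(\sigma)\in B_\epsilon(0)$, indexed by $\sigma\in\{\pm1\}^t$, and a homomorphism $\phi$ from the additive group $\Lambda$ that they generate to $\mathbb Z^t$. We require that $\phi(g(\sigma))=\sigma$ and that, for all $h\in\Lambda$ and all $j$,
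$$|\phi_j(h)|=K+1\quad\Longrightarrow\quad\|h\|>r+2\epsilon .$$

**Lemma 3.** *Suppose that a $(t,K)$-screen exists, and put $\mu=\sqrt t/(K+1)$. For every $\gamma>0$ there is an $(r,\gamma)$-hard distribution on which a halfspace has adversarial risk at most $\frac12e^{-(\mu+\mu^2)/16}$. If $\phi$ is injective, one can take $\gamma=0$.*

The next lemma supplies Euclidean screens in polynomial dimension.

**Lemma 4.** *Let $w,t\ge1$ be integers and let $p\ge13wt$ be prime. There are vectors $G(\sigma)\in\mathbb Z^{p^2}$ with $\|G(\sigma)\|_2^2=p$, and a linear map $\phi$ with $\phi(G(\sigma))=\sigma$ for $\sigma\in\{\pm1\}^t$, with the following property. If $h$ is an integer combination of the $G(\sigma)$ and $|\phi_j(h)|=6w+1$ for some $j$, then $\|h\|_2^2>pw/2$.*

We pass to arbitrary norms with the quotient of subspace theorem.

**Theorem 4 (Milman, 1985).** *There is an absolute constant $C_0$ such that every $d$-dimensional normed space has subspaces $Z\subset E$ with $\dim(E/Z)\ge d/2$, and a Euclidean norm $|\cdot|$ on $E/Z$, for which the quotient norm satisfies $\|v\|\le|v|\le C_0\|v\|$.*

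### 4.2 Formal Proofs of Theorems 1, 2, and 3

**Proof of Theorem 1(a).** We may assume that $r>5\epsilon d$. Put $\rho=r/2$, and let $\mathcal D^z$ be the restriction of $\mathcal D$ to $B_\rho(z)$. Enumerate the finite unions of rational balls and translate the list by $z$. Let $A^z$ be the first set whose excess risk for $\mathcal D^z$ is at most $\epsilon d/r$ times the mass of $\mathcal D^z$. It exists by Lemma 1.

Let $z(x)$ be the location of the point of $\Pi$ with the smallest mark in $B_\rho(x)$, and label $x$ according to $A^{z(x)}$. This rule is homogeneous and $r$-local.

The location $z$ of the smallest mark in $B_{\rho+\epsilon}(x)$ is uniform on that ball. If $z\in B_{\rho-\epsilon}(x)$, then all of $B_\epsilon(x)$ is labeled according to $A^z$. This event fails with probability
$$1-\Big(\frac{\rho-\epsilon}{\rho+\epsilon}\Big)^d\le\frac{4\epsilon d}r.$$
By Fubini's theorem, for every classifier $A$,
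$$
\mathbb E R^\epsilon_{\mathcal D}(A_{\mathcal D})\le\frac{4\epsilon d}r+\frac1{\operatorname{vol}B_{\rho+\epsilon}}\int R^\epsilon_{\mathcal D^z}(A^z)\,dz\le\frac{5\epsilon d}r+R^\epsilon_{\mathcal D}(A).
$$
The last step uses $\int\mathcal D^z\,dz=(\operatorname{vol}B_\rho)\,\mathcal D$. ∎

**Proof of Theorem 1(b).** If the norm is unconditional, put $Z=\{0\}$ and $E=\mathbb R^d$. Otherwise the rule is deterministic, and we take $Z\subset E$ from Theorem 4. Let $\pi$ be the projection onto $\mathbb R^d/Z$, which carries the quotient norm.

Put $\gamma=c_1\min\{1,\epsilon d/r\}$ for a small absolute constant $c_1\le1/4$. Choose a cube $Q$ so large that a fraction at least $1-\gamma/2$ of its points are farther than $r+\epsilon$ from $Q^C$. Call these points *interior*.

For $u\in[0,\infty)$, let $\Xi_u\subset\mathbb R^d/Z$ be the union of the balls of radius $r/2$ around a Poisson process of intensity $u$, independent of $\Pi$. Let $\Xi_\infty$ be the whole space. Define
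$$\eta_u(x)=\begin{cases}\frac12+\gamma&\text{if }\pi x\in\Xi_u,\\ \frac12-\gamma&\text{otherwise.}\end{cases}$$
Apply $\Phi$ at every point to the measures with densities $(1-\eta_u)/\operatorname{vol}Q$ and $\eta_u/\operatorname{vol}Q$ on $\mathbb R^d$. This gives a stationary field $f_u$. Restricting these measures to $Q$ gives a random distribution $\mathcal D_u$. The output of the rule on $\mathcal D_u$ agrees with $f_u$ within distance $\epsilon$ of every interior point.

The function $m(u)=\mathbb Ef_u(0)$ is continuous on $[0,\infty]$. Indeed, the law of a Poisson process in a bounded window is continuous in total variation, and $\Xi_u$ covers a given ball with probability tending to one as $u\to\infty$.

Suppose that $m(0)\ge0$. For $u=0$, the loss at an interior point $x$ is $\frac12+\gamma f_0(x)$ even without an attack. The expected risk is therefore at least $\frac12-\frac\gamma4$, whereas a constant classifier has risk $\frac12-\gamma$. This proves the claim. The case $m(\infty)\le0$ is symmetric.

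Otherwise, fix $u$ with $m(u)=0$. The field $f_u$ factors through $\pi$, because either $Z=\{0\}$ or the rule is deterministic. Its values at quotient distance greater than $3r$ are independent. Apply Lemma 2 on $E/Z$, using the given norm in the unconditional case, and the Euclidean norm with $L=3C_0r$ in the other case. Every vector of quotient norm at most $\epsilon$ has a representative in $B_\epsilon(0)$. Hence, for small enough $c_1$,
$$\Pr[f_u\text{ is not constant on }B_\epsilon(x)]\ge4\gamma .$$
The adversarial loss at an interior point $x$ equals $1$ on this event, and it is always at least $\frac12-\gamma$. The expected risk is thus at least
$$(1-\tfrac\gamma2)(\tfrac12+\gamma)\ge\tfrac12+\tfrac\gamma2 .$$
Some realization of $\mathcal D_u$ satisfies the same bound. Since $R^\epsilon_*\le\frac12$ for every distribution, the proof is complete. ∎

**Proof of Theorem 2(a).** We first build a partition of unity. Put $L=\frac45rd^{-1/q}\ge8\epsilon$. Let $\psi(u)=\sqrt{2/L}\cos(\pi u/L)$ on $[-L/2,L/2]$, extended by zero. Then $\kappa(x)=\prod_j\psi(x_j)^2$ is a probability density. Since $\|\psi'\|_{L^2}=\pi/L$,
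$$\int\psi(u)\psi(u-a)\,du=1-\tfrac12\|\psi-\psi(\cdot-a)\|_{L^2}^2\ge1-\frac{\pi^2a^2}{2L^2}.$$
For $|a|\le2\epsilon$, the right side is at least $e^{-\pi^2a^2/L^2}$. If $\|v\|_q\le2\epsilon$, then $\|v\|_2\le2\epsilon d^{1/2-1/q}$, and so
$$H:=\int\sqrt{\kappa(y)\kappa(y-v)}\,dy\ge e^{-62\lambda^2}.$$
By Cauchy–Schwarz, the total variation distance between these two densities is at most $\sqrt{1-H^2}$. Therefore
$$
\int\min\{\kappa(y),\kappa(y-v)\}\,dy\ge\alpha:=\max\{1-12\lambda,\ \tfrac12e^{-124\lambda^2}\}\ge e^{-C(\lambda+\lambda^2)}.
$$
Partition $\mathbb R^d$ into grid cubes $Q_k$ of side $\epsilon$, and set $w_k(x)=\int_{Q_k}\kappa(x-y)\,dy$. These functions are continuous and sum to one. Their supports have diameter at most $d^{1/q}(L+\epsilon)\le r-\epsilon$, and
$$
\sum_k\min\{w_k(x),w_k(y)\}\ge\alpha\qquad\text{whenever }\|x-y\|\le2\epsilon.\tag{1}
$$

For each $k$, choose a pair $(S_0^k,S_1^k)$ as in Lemma 1 for $w_k\mathcal D$, with the choice depending only on $w_k\mathcal D$. Define
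$$u_i(x)=\sum_kw_k(x)\,\mathbf 1[x\notin S_i^k],\qquad i=0,1.$$
The risk of a fixed classifier is linear in the measures, so
$$
\int u_0\,d\mathbb P_0+\int u_1\,d\mathbb P_1=\sum_kR^\epsilon_*(w_k\mathcal D)\le R^\epsilon_*(\mathcal D).\tag{2}
$$
Separation and (1) give $u_0(x)+u_1(y)\ge\alpha$ whenever $\|x-y\|\le2\epsilon$.

Draw $\theta$ uniformly from $(0,1)$ and output the pseudo-certifiably robust set
$$A_\theta=\{y:u_1(y)<\alpha\theta\}^\epsilon .$$
The label of $x$ involves only those $w_k$ whose supports meet $B_\epsilon(x)$, so the rule is $r$-local. A positive example $y$ can be attacked only if $u_1(y)\ge\alpha\theta$. A negative example $x$ can be attacked only if $u_0(x)>\alpha(1-\theta)$. These events have probabilities at most $u_1(y)/\alpha$ and $u_0(x)/\alpha$. By (2), the expected risk is at most $R^\epsilon_*(\mathcal D)/\alpha$. ∎

**Proof of Theorem 2(b).** Take $t=d$, $g(\sigma)=\epsilon\sigma$ and $\phi(h)=h/\epsilon$. Let $K$ be the least even integer with $K+1>r/\epsilon+2$. This is a screen with injective $\phi$ and $\mu\ge\lambda/2$. Apply Lemma 3. ∎

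**Proof of Theorem 3.** Take $E/Z$ from Theorem 4, and set
$$w=\lceil18C_0^2r^2/\epsilon^2\rceil,\qquad K=6w,\qquad t=\lceil16s(K+1)^2\rceil .$$
Choose a prime $p\in[13wt,26wt]$. Then $p^2=O(s^2(r/\epsilon)^{12})$, so $p^2\le d/2$ if $C$ is large enough. Identify Euclidean $\mathbb R^{p^2}$ with a subspace of $(E/Z,|\cdot|)$.

With $G$ from Lemma 4, each vector $\epsilon G(\sigma)/\sqrt p$ has a representative $g(\sigma)\in E$ of norm at most $\epsilon$. For $h$ in the group generated by these representatives, put $\tilde\phi(h)=\phi(\sqrt p\,\pi h/\epsilon)$, where $\pi$ is the quotient map. If $|\tilde\phi_j(h)|=K+1$, then
$$\|h\|\ge\frac{|\pi h|}{C_0}>\frac{\epsilon\sqrt{w/2}}{C_0}\ge3r\ge r+2\epsilon .$$
This is a screen with $\mu^2\ge16s$. Apply Lemma 3. ∎

### 4.3 Proof Outline for Lemmas 2, 3, and 4

In Lemma 2, following the field along a single segment gives only a bound of order $\epsilon/L$. To gain the factor $d$, we use a random displacement that changes about three coordinates. After $2d$ such displacements, it is exponentially unlikely that we remain within the range of dependence. Positive definiteness then implies that a single displacement already changes the label with constant probability.

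For Lemma 3, place one class at the points of a box whose coordinates are all even, and the other at those whose coordinates are all odd. For each coordinate, a hidden bit determines whether the two outermost odd layers are present. Over many coordinates, these small changes make one class far heavier than the other. The adversary moves an odd coordinate inward if its outer layers are present, and outward otherwise. Each nonzero even value then has one preimage, while zero has two or none. A point whose coordinate is zero cannot see the corresponding bit, so on average over what it cannot see, the attacked classes are exactly balanced.

For Lemma 4, we encode a step $\sigma$ by the graph of a polynomial over $\mathbb F_p$. A short integer combination of graphs has small weight in most columns. This forces a determinant to vanish identically, which constrains every column, including those that record $\phi$.

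## 5 Addressing Measurability

If $A$ is Borel, then $A^\epsilon$ and $(A^C)^\epsilon$ are projections of Borel sets. They are therefore universally measurable (Bertsekas and Shreve, 1978, Chapter 7), and we evaluate them with completed measures. Random classifiers are assumed to be jointly Borel in the point and a seed from a standard Borel space. The same projection argument then justifies our uses of Fubini's theorem. Spaces of finite measures carry their usual Borel structure.

By a stationary field we mean one of the form $f(x)=\Psi(T_x\omega)$, where $\Psi$ is Borel and $T$ is a Borel, measure-preserving action of $\mathbb R^d$ on a standard probability space. The fields in the proof of Theorem 1(b) have this form.

Both of our rules are measurable. In Theorem 1(a), $A^z$ is the first member of a countable list satisfying a Borel condition. In Theorem 2(a), the set $\{u_1<\alpha\theta\}$ is the union, over finite index sets $I$, of
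$$\bigcap_{k\in I}S_1^k\ \cap\ \Big\{\sum_{k\in I}w_k>1-\alpha\theta\Big\}.$$
It is thus $\sigma$-compact, and so is $A_\theta$. Joint measurability follows because $A_\theta$ is the union of the sets $A_{\theta'}$ over rational $\theta'\in(0,\theta)$.

## 6 Alternative Models of Perturbations

A finite perturbation model is described by its conflict graph, which joins examples of opposite classes that can be perturbed to a common point. The examples lost by a classifier form a vertex cover.

Take the sets $V_0$ and $V_1^\omega$ of Appendix C, and join two points if their difference lies in $\{\pm1\}^t$. Keep absent points as isolated vertices, so that the number of vertices $n\le2(K+2)^t$ does not depend on $\omega$. Consider a randomized distributed algorithm that outputs a vertex cover in fewer than $K$ rounds, and let $H_\omega(z)$ be the probability that it selects $z\in V_0$.

This probability does not depend on the bits $\omega_j$ with $z_j=0$. Each $y\in V_1^\omega$ is selected with probability at least $1-H_\omega(T_\omega y)$. By (4), the average size of the cover is at least $|V_0|$. By (6), the average optimum is at most $e^{-t/(16(K+1)^2)}|V_0|$.

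Taking $t$ to be a large multiple of $K^2$ shows that constant approximation requires $\Omega(\sqrt{\log n/\log\log n})$ rounds. This bound is due to Kuhn et al. (2016). The parity construction gives a short proof of it without graphs of high girth.

## 7 Conclusion

Nearly optimal robust classification can be done locally, but only at a scale polynomially larger than that of the attack. We found the order of this scale for homogeneous rules in every unconditional norm, and for arbitrary local rules in $\ell_\infty$.

Two gaps remain. For arbitrary rules under Euclidean attacks, we know only that the exponent of $d$ lies between $1/12$ and $1/2$. We also do not know whether Theorem 1(b) holds for randomized homogeneous rules in every norm. Our upper bounds concern the information a rule needs, and make no claim about sample size or running time.

## Appendix A. Proof of Lemma 1

Define the cost of a separated Borel pair to be $\mathbb P_0(S_0^C)+\mathbb P_1(S_1^C)$.

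For a classifier $A$, the complements of $A^\epsilon$ and $(A^C)^\epsilon$ are separated. Otherwise, the midpoint of a violating pair would lie in both $A$ and $A^C$. By inner regularity, there are compact separated pairs whose costs approach $R^\epsilon_{\mathcal D}(A)$.

Conversely, if $(S_0,S_1)$ is compact and separated, then $S_0^\epsilon$ and $S_1^\epsilon$ are disjoint compact sets. Some finite union of rational balls contains the second and misses the first. Its risk is at most the cost of the pair. With inner regularity, this proves the second assertion and shows that the infimum of the cost is $R^\epsilon_*(\mathcal D)$.

It remains to show that the infimum is attained. If $S$ and $S'$ are separated pairs, so are
$$(S_0\cup S_0',\ S_1\cap S_1')\quad\text{and}\quad(S_0\cap S_0',\ S_1\cup S_1').$$
Their costs have the same sum as those of $S$ and $S'$. Hence the excess cost of the first is at most the sum of the excess costs of $S$ and $S'$.

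Choose pairs $S^n$ with excess cost at most $2^{-n}$. Then $(\bigcup_{n\ge N}S_0^n,\ \bigcap_{n\ge N}S_1^n)$ has excess cost at most $2^{1-N}$. Letting $N\to\infty$, the separated pair $(\limsup S_0^n,\ \liminf S_1^n)$ is optimal. Finally, pass to $\sigma$-compact subsets of the same measures. ∎

## Appendix B. Proof of Lemma 2

**Choosing coordinates.** We use the normalization known as Lozanovskii's factorization. Maximize $\prod_jx_j$ over the nonnegative points of the unit ball, and rescale the coordinates so that the maximizer is $(1,\dots,1)$. By unconditionality, the unit ball contains $[-1,1]^d$. First-order optimality gives $\sum_jx_j\le d$ on the unit ball. Writing $\|\cdot\|_*$ for the dual norm, we obtain
$$\|x\|_1\le d\|x\|,\qquad\|\xi\|_1\le\|\xi\|_*.$$

**A sparse displacement changes the label.** Let $V$ be independent of $f$ and have independent coordinates. Each coordinate is uniform on $[-256L,256L]$ with probability $\min\{1,3/d\}$, and is zero otherwise. Let $W$ be the sum of $2d$ independent copies of $V$. Conditioning on whether some summand is nonzero in coordinate $j$,
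$$\Pr[|W_j|\le2L]\le e^{-6}+\tfrac1{128}\le\tfrac1{64}.$$
If $\|W\|\le L$, then $\|W\|_1\le dL$, so at least half of the coordinates satisfy $|W_j|\le2L$. Thus
$$\Pr[\|W\|\le L]\le2^d\,64^{-d/2}=4^{-d}.$$

The covariance $k(v)=\mathbb Ef(0)f(v)$ is positive definite. It is continuous, since
$$2-2k(v)=\mathbb E\int_{[0,1]^d}|f(x+v)-f(x)|^2\,dx.$$
By Bochner's theorem, $k$ is the Fourier transform of a probability measure $\nu$. The characteristic function $\chi$ of $V$ is real, and $k$ vanishes outside $B_L(0)$. Jensen's inequality gives
$$\mathbb Ek(V)=\int\chi\,d\nu\le\Big(\int\chi^{2d}\,d\nu\Big)^{1/(2d)}=\big(\mathbb Ek(W)\big)^{1/(2d)}\le\tfrac12 .$$
Therefore
$$\Pr[f(0)\ne f(V)]\ge\tfrac14.\tag{3}$$

**Comparing with the boundary.** Let $\beta$ be the probability in the lemma, and put
$$F(x)=\min\{1,\ \operatorname{dist}(x,\{f=1\})/\epsilon\}.$$
This field is stationary and $(1/\epsilon)$-Lipschitz. By Rademacher's theorem and stationarity, it is almost surely differentiable at each fixed point.

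If $f$ is constant on $B_\epsilon(x)$, then $F(x)=(1-f(x))/2$. This is an extreme value of $F$, so the gradient vanishes at $x$ if it exists. Consequently $\mathbb E\|\nabla F(0)\|_*\le\beta/\epsilon$.

For fixed $v$, Fubini's theorem shows that almost surely $F$ is differentiable at almost every point of the segment $[0,v]$. Integrating along the segment gives $\mathbb E|F(v)-F(0)|\le\mathbb E|\langle\nabla F(0),v\rangle|$. Since $\mathbb E|V_j|\le384L/d$,
$$\mathbb E|F(V)-F(0)|\le\frac{384L}d\,\mathbb E\|\nabla F(0)\|_1\le\frac{384L\beta}{\epsilon d}.$$
If $f(0)\ne f(V)$ and $f$ is constant on both $B_\epsilon(0)$ and $B_\epsilon(V)$, then $|F(V)-F(0)|=1$. Thus (3) implies
$$\frac14\le2\beta+\frac{384L\beta}{\epsilon d},$$
which proves the lemma. ∎

## Appendix C. Proof of Lemma 3

### C.1 The parity construction

For $\omega\in\{\pm1\}^t$, define
$$
\begin{aligned}
V_0&=\{z\in\mathbb Z^t:\ z_j\text{ is even and }|z_j|\le K\text{ for all }j\},\\
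V_1^\omega&=\{y\in\mathbb Z^t:\ y_j\text{ is odd and }|y_j|\le K+\omega_j\text{ for all }j\}.
\end{aligned}
$$
With $a=1/(K+1)$, the ratio of their sizes is
$$X_\omega=|V_1^\omega|/|V_0|=\prod_j(1+a\omega_j).$$
For uniform $\omega$, this ratio has mean one.

Define $T_\omega:V_1^\omega\to V_0$ by $(T_\omega y)_j=y_j-\omega_j\operatorname{sign}(y_j)$. Then $T_\omega y-y\in\{\pm1\}^t$. Writing $J(z)=\{j:z_j=0\}$, we have
$$|T_\omega^{-1}(z)|=\prod_{j\in J(z)}(1+\omega_j).$$
Suppose that numbers $H_\omega(z)$ do not depend on the bits $\omega_j$ with $j\in J(z)$. Averaging over those bits, separately for each $z$, gives
$$
\mathbb E_\omega\Big[\sum_{z\in V_0}H_\omega(z)+\sum_{y\in V_1^\omega}\big(1-H_\omega(T_\omega y)\big)\Big]=|V_0|.\tag{4}
$$

### C.2 The distribution

The image of $\phi$ contains every integer vector whose coordinates all have the same parity. For each $z$ in $V_0\cup\bigcup_\omega V_1^\omega$, fix $\hat z\in\Lambda$ with $\phi(\hat z)=z$. The finitely many vectors
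$$\hat y+g(z-y)-\hat z,\qquad y\in V_1^\omega,\quad z=T_\omega y,\tag{5}$$
belong to $\ker\phi$, which is a free abelian group of finite rank.

Take the uniform measure on a large box in a basis of $\ker\phi$, and convolve it with a smooth probability density supported in $B_\epsilon(0)$. Call the result $\nu$. Its support is a compact subset of $\ker\phi+B_\epsilon(0)$. If the box is large enough, translation by any vector in (5) changes $\nu$ by at most $\gamma$ in total variation. If $\phi$ is injective, these vectors are zero and we may take $\gamma=0$.

Define the block
$$M^\omega=\frac1{2^{t+1}|V_0|}\Big(\sum_{z\in V_0}\nu(\cdot-\hat z),\ \sum_{y\in V_1^\omega}\nu(\cdot-\hat y)\Big).$$
List the sign vectors as $\omega^1,\dots,\omega^m$, with $m=2^t$, in nondecreasing order of $X_\omega$. All blocks are supported in one bounded set. Choose a multiple $e$ of the first coordinate vector so large that the translates of this set by distinct integer multiples of $e$ lie in parallel slabs more than $r+2\epsilon$ apart. Set
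$$\mathcal D=\sum_{i=1}^mM^{\omega^i}(\cdot-ie).$$
Both classes have mass $1/2$ and smooth, compactly supported densities.

### C.3 Every local rule fails

Fix an $r$-local rule, and let $\mathcal D_n$ be the translate of $\mathcal D$ by $ne$. Fix an integer $k$. In $\mathcal D_{k-i}$, the block $M^{\omega^i}$ sits at position $ke$. For $z\in V_0$, define
$$H_{\omega^i}(z)=\int\Pr\big[ke+\hat z+\xi\in A_{\mathcal D_{k-i}}\big]\,d\nu(\xi).$$

We claim that $H_\omega(z)$ does not depend on the bits in $J(z)$. Changing those bits only adds or removes components of the block indexed by points $y$ with $|y_j|=K+1$ for some $j\in J(z)$. The difference between a point of such a component and a point of the component indexed by $z$ has the form $h+v$, where
$$h\in\Lambda,\qquad\phi(h)=y-z,\qquad\|v\|\le2\epsilon.$$
Since $|\phi_j(h)|=K+1$, the screen property gives $\|h+v\|>r$. All other blocks are also farther away than $r$. The claim follows from locality.

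Now leave the negative examples in place, and move the positive component indexed by $y$ by the vector $g(T_\omega y-y)$, whose norm is at most $\epsilon$. The negative component indexed by $z$ is misclassified with probability $H_\omega(z)$. By the choice of $\nu$, the positive component indexed by $y$ is misclassified with probability at least $1-H_\omega(T_\omega y)-\gamma$.

Let $\ell(k,i)$ be the contribution of block $i$ to the expected adversarial risk on $\mathcal D_{k-i}$. Equation (4) gives $\sum_i\ell(k,i)\ge(1-\gamma)/2$ for every $k$. For $N\ge m$, it follows that
$$\sum_{n=0}^{N-1}\mathbb ER^\epsilon_{\mathcal D_n}(A_{\mathcal D_n})\ge\sum_{k=m}^N\sum_{i=1}^m\ell(k,i)\ge(N-m+1)\frac{1-\gamma}2 .$$
Dividing by $N$ and letting $N\to\infty$ shows that $\mathcal D$ is $(r,\gamma)$-hard.

### C.4 A halfspace succeeds

Because the blocks are sorted, some halfspace contains exactly those with $X_\omega>1$ and has its boundary farther than $\epsilon$ from every block. It loses only the lighter class in each block, so its adversarial risk is $\frac12\mathbb E\min\{1,X_\omega\}$. It remains to prove that
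$$\mathbb E\min\{1,X_\omega\}\le e^{-(\mu+\mu^2)/16},\qquad\mu=a\sqrt t.\tag{6}$$

For $\mu\ge1$, this follows from
$$\mathbb E\sqrt{X_\omega}=\Big(\frac{1+\sqrt{1-a^2}}2\Big)^{t/2}\le e^{-\mu^2/8}.$$

For $\mu\le1$, put $\theta=t^{-1/2}$ and $S=\sum_j\omega_j$. Then
$$\mathbb E\big[X_\omega e^{\mathrm i\theta S}\big]=(\cos\theta+\mathrm ia\sin\theta)^t.$$
This number has modulus at least $\cos^t\theta\ge\frac12$. Its argument $t\arctan(a\tan\theta)$ lies in $[\mu,\mu\tan1]\subset[\mu,\pi/2]$. Since $\mathbb E\sin(\theta S)=0$,
$$\mathbb E|X_\omega-1|\ge\mathbb E\big[(X_\omega-1)\sin(\theta S)\big]\ge\tfrac12\sin\mu\ge\mu/\pi .$$
Hence $\mathbb E\min\{1,X_\omega\}=1-\frac12\mathbb E|X_\omega-1|\le e^{-\mu/8}$, which proves (6). ∎

## Appendix D. Proof of Lemma 4

**The vectors.** For $\sigma\in\{\pm1\}^t$, let $x_\sigma\in\mathbb F_p[\tau]$ be the polynomial of degree less than $t$ with $x_\sigma(j)=(1+\sigma_j)/2$ for $j=1,\dots,t$. Let $G(\sigma)\in\mathbb Z^{\mathbb F_p\times\mathbb F_p}$ be the indicator of its graph, and define
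$$\phi_j(h)=h(j,1)-h(j,0).$$
Then $\|G(\sigma)\|_2^2=p$ and $\phi(G(\sigma))=\sigma$.

Let $h=\sum_\sigma n_\sigma G(\sigma)$ with integer coefficients, and assume that $\|h\|_2^2\le pw/2$. We show that $|\phi_j(h)|\ne6w+1$ for every $j$.

Call $a\in\mathbb F_p$ *light* if $\sum_b|h(a,b)|\le w$. Since $h$ has integer entries, $\|h\|_1\le\|h\|_2^2$. Thus more than $p/2\ge6wt$ elements are light. Every column $h(a,\cdot)$ has the same sum $n=\sum_\sigma n_\sigma$, so $|n|\le w$.

**A determinant that vanishes identically.** Consider the formal power series over $\mathbb F_p[\tau]$
$$F(\tau,Y)=\prod_\sigma\big(1-x_\sigma(\tau)Y\big)^{n_\sigma}=\sum_{i\ge0}c_i(\tau)Y^i.$$
Its coefficients satisfy $\deg c_i\le it$. Put $W=2w$ and
$$M(\tau)=\big(c_{W+1+u-v}(\tau)\big)_{0\le u,v\le W}.$$
Every term of $\det M(\tau)$ has degree at most $(W+1)^2t$.

Identify polynomials $B(Y)$ of degree at most $W$ with their coefficient vectors. Then $B\in\ker M(a)$ exactly when the coefficients of $Y^{W+1},\dots,Y^{2W+1}$ in $B(Y)F(a,Y)$ all vanish.

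If $a$ is light, then
$$F(a,Y)=\prod_b(1-bY)^{h(a,b)}=P(Y)/Q(Y),$$
where $P$ and $Q$ have degree at most $w$ and $Q(0)=1$. The $w+1$ linearly independent polynomials $Q,YQ,\dots,Y^wQ$ therefore lie in $\ker M(a)$. After a constant change of basis, $w+1$ columns of $M(\tau)$ are divisible by $\tau-a$. Hence $\det M$ vanishes to order at least $w+1$ at $a$.

Counted with multiplicity, this gives at least $6wt(w+1)>(2w+1)^2t$ roots. So $\det M$ is the zero polynomial.

**The column $j$.** Put $N=h(j,1)$. Column $j$ is supported on $\{0,1\}$, so $F(j,Y)=(1-Y)^N$. Since $M(j)$ is singular, there are polynomials $A$ and $B\ne0$, of degree at most $W$, with
$$A\equiv(1-Y)^NB\pmod{Y^{2W+2}}.$$
The lowest nonzero term of $B$ also appears in $A$, so $A\ne0$. Differentiating the congruence gives
$$(1-Y)(A'B-AB')\equiv-NAB\pmod{Y^{2W+1}}.$$
Both sides have degree at most $2W$, so they are equal.

Let $m_A,m_B\in[0,W]$ be the multiplicities of $1$ as a root of $A$ and $B$. Dividing by $AB$ and evaluating the resulting rational functions at $Y=1$ yields
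$$N\equiv m_A-m_B\pmod p.$$
Consequently $\phi_j(h)=2N-n$ is congruent modulo $p$ to an integer of absolute value at most $5w$. Since $p>11w+1$, it cannot equal $\pm(6w+1)$. ∎
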